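# A short proof that strongly connected graphical models of bounded tree-width are PAC-learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Narasimhan and Bilmes showed that strongly connected graphical models of tree-width at most $k$ are properly PAC-learnable in polynomial time under the Kullback-Leibler divergence. We give a short, elementary proof. Pairwise independence tests split the variables outside each candidate bag into blocks. A dynamic program then picks, among the tree-decompositions that can be assembled from these blocks, the one of least estimated entropy. Because the tree is chosen by its score, the blocks need to be correct only at the cliques of the true graph. The proof uses no submodular minimization, and it needs entropy estimates only for sets of at most $2k+2$ variables.

## 1 Introduction and Previous work

Suppose that a distribution $P$ on $n$ variables factorizes over an unknown graph of tree-width at most $k$. From samples of $P$, we would like to find a model of tree-width at most $k$ that is close to $P$ in Kullback-Leibler divergence. For $k=1$, a maximum spanning tree computation suffices ([5, 7]). For larger $k$, finding the best such model for an arbitrary distribution is NP-hard ([13]). Narasimhan and Bilmes ([11]) proved that polynomial time is nevertheless enough when the true model is *strongly connected*, meaning that the pieces left by its separators cannot be split further into nearly independent parts.

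Their proof computes a partition for every candidate separator by repeated calls to Queyranne's algorithm ([12]), whose analysis has to be redone for noisy inputs. It then bounds the dependence across all the partitions found, and searches for any tree compatible with them. Chechetka and Guestrin ([4]), in the closest later work, showed that the dependence across a large cut can be bounded using sets of $O(k)$ variables. They also treat approximately factorizing distributions, which we do not. Their argument has the same outline: it certifies that all the partitions are nearly independent, and then builds a compatible tree, using a greedy step to select non-overlapping subtrees. A short argument is known when $P$ is faithful to its graph and the tests are exact ([9]). Strong connectivity does not imply faithfulness, as three equal bits on a path show.

We make two changes to this outline. First, we look for the tree of *least estimated cost*, where the cost is the divergence up to an additive constant. The quality of the output then follows from its score, so nothing has to be proved about partitions computed at wrong candidates. Second, we compute partitions for *whole bags* rather than separators. The subtrees below a bag then come from a single partition and cannot overlap. What remains is to recover the components left by a true clique, and thresholding pairwise tests does this.

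The ingredients have precedents. The plan of partitioning and then running a dynamic program is from [11], and inequality (3) below is a version of the small-set bound of [4]. Dynamic programming over components goes back to Arnborg, Corneil and Proskurowski ([1]), and was organized around bags by Bouchitté and Todinca ([3]). Our recurrence is essentially the exponential-time score recurrence of Kangas, Niinimäki and Koivisto ([8]), restricted to polynomially many subproblems. We use none of these results as a black box.

## 2 Preliminaries and Notation

Fix $k\ge 1$. Let $P$ be the distribution of $(X_v)_{v\in V}$, where $|V|=n$. The variables may be discrete, or may have a joint density all of whose marginals have finite entropy. Logarithms are natural. We write $H(A)$ for the entropy of $X_A=(X_v)_{v\in A}$, and set
$$H(A|S)=H(A\cup S)-H(S),\qquad I(A;B|S)=H(A|S)-H(A|B\cup S).$$
We use the chain rules for $H$ and $I$, and the fact that $I\ge0$ for disjoint sets. The distribution $P$ *factorizes* over a graph $G$ on $V$ if it is a product of functions of the cliques of $G$. In that case the global Markov property holds ([10]): for disjoint $A,B,S$,
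$$S\text{ separates }A\text{ from }B\text{ in }G\quad\Longrightarrow\quad I(A;B|S)=0. \tag{1}$$

Let $N(B)$ denote the set of vertices outside $B$ that have a neighbor in $B$. A *minimal separator* is a set, possibly empty, that is inclusion-minimal among those separating some two given vertices. Suppose that $P$ factorizes over a chordal graph $G$. As in [11], $(P,G)$ is *$\alpha$-strongly connected* if
$$I(A;B\setminus A\,|\,S)>\alpha$$
for every minimal separator $S$, every component $B$ of $G-S$, and every nonempty $A\subsetneq B$.

Consider a rooted tree $T$ with a bag $L_t\subseteq V$ at each node $t$. Let $S_t$ be the intersection of $L_t$ with the parent's bag, with $S_t=\emptyset$ at the root. The vertices of $L_t\setminus S_t$ are *new* at $t$. We call $T$ a *tree-decomposition* if each vertex is new at exactly one node, or equivalently, if the nodes containing each vertex form a nonempty subtree. Its *width* is $\max_t|L_t|-1$. Let $G_T$ be the graph obtained by making every bag a clique. We need three textbook facts ([2, 6]).

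- $G_T$ is chordal, and its tree-width is at most the width of $T$.
- In $G_T$, the set $S_t$ separates the other vertices appearing at or below $t$ from those appearing elsewhere.
- Every chordal graph of tree-width at most $k$ equals $G_T$ for a *clique tree* $T$. This is a tree-decomposition whose bags are the maximal cliques, each of size at most $k+1$. It may be rooted at any of them.

Each tree-decomposition has a model and a cost:
$$P_T(x)=\prod_t P(x_{L_t\setminus S_t}\mid x_{S_t}),\qquad w(T)=\sum_t H(L_t|S_t).$$
They are related by the Chow–Liu identity ([5, 13]).

**Lemma 1.** *$P_T$ is a distribution that factorizes over $G_T$, and $D(P\|P_T)=w(T)-H(V)$.*

*Proof.* The product describes sampling the variables from the root downwards, each exactly once, and every factor depends on one bag. Taking expectations under $P$ gives $\mathbb E[-\log P_T]=w(T)$ and $\mathbb E[-\log P]=H(V)$. □

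Call a family of estimates $\hat H$ *$\eta$-accurate* if $|\hat H(Y)-H(Y)|\le\eta$ whenever $|Y|\le 2k+2$. The derived estimates $\hat H(\cdot|\cdot)$ and $\hat I(\cdot\,;\cdot|\cdot)$, on at most $2k+2$ variables in total, then have errors at most $2\eta$ and $4\eta$.

It is assumed in [11] that the entropy of any set can be estimated to within $\eta$, with failure probability $\delta$, using time and samples polynomial in $n,1/\eta,1/\delta$. There are at most $(n+1)^{2k+2}$ sets of size at most $2k+2$. A union bound therefore gives an $\eta$-accurate family with probability at least $1-\delta$, at polynomial cost. For finite alphabets no assumption is needed, and the parameters can be estimated too.

**Lemma 2.** *Suppose that each variable has an alphabet of size at most $q$, and let $0<\eta\le1$. With time and samples polynomial in $n,q,1/\eta,\log(1/\delta)$, one can compute the marginals $\tilde P_Y$, $|Y|\le2k+2$, of a distribution $\tilde P$ with the following property. With probability at least $1-\delta$, the entropies of these marginals are $\eta$-accurate, and all of them satisfy $D(P_Y\|\tilde P_Y)\le\eta$.*

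This is a routine smoothing argument, given in the appendix.

## 3 Pairwise Tests and Partitions

In Lemmas 3–6, $G$ is chordal of tree-width at most $k$, the model $(P,G)$ is $\alpha$-strongly connected, and the estimates are $\eta$-accurate with $\eta\le\alpha/(8kn)$. We begin with a standard property of chordal graphs.

**Lemma 3.** *Let $K$ be a maximal clique of $G$, let $B$ be a component of $G-K$, and let $S=N(B)\subseteq K$. Then some maximal clique $L$ meets $B$ and satisfies $S\subseteq L\subseteq S\cup B$. Moreover, $S$ is a minimal separator.*

*Proof.* Root a clique tree at $K$. Since $B$ is connected, the bags meeting $B$ form a subtree. Let $L$ be its top bag. As $L$ is a clique meeting $B$, we have $L\subseteq S\cup B$. Each $s\in S$ lies in the root bag and also in a bag meeting $B$. The path between these bags passes through $L$, so $s\in L$.

Since $K$ is maximal, we can choose $a\in K\setminus L$. Choose also $b\in L\cap B$. Then $S$ separates $a$ from $b$, and every vertex of $S$ is adjacent to both. So no proper subset of $S$ separates them. □

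For each $K\subseteq V$ with $1\le|K|\le k+1$, we compute a partition $\pi_K$ of $V\setminus K$ as follows.

---

1. Link distinct $u,v\in V\setminus K$ if $\hat I(u;v\,|\,K\cup Z)>4\eta$ for some $Z\subseteq V\setminus(K\cup\{u,v\})$ with $|Z|\le k-1$.
2. Let the blocks of $\pi_K$ be the connected components of the graph of links.

**Algorithm 1:** The partition $\pi_K$.

---

**Lemma 4.** *If $K$ is a maximal clique of $G$, then the blocks of $\pi_K$ are the components of $G-K$.*

*Proof.* If $K$ separates $u$ from $v$, then so does $K\cup Z$, and by (1) they are not linked. So each block $A$ lies inside a component $B$ of $G-K$. Suppose that $A\ne B$, and let $A'=V\setminus(K\cup A)$. We will find a link between $A$ and $A'$, which is a contradiction.

By Lemma 3, $S=N(B)$ is a minimal separator, and $B$ is a component of $G-S$. By (1), the law of $X_B$ given $X_K$ equals its law given $X_S$. Hence
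$$I(A;A'|K)\ \ge\ I(A;B\setminus A\,|\,K)\ =\ I(A;B\setminus A\,|\,S)\ >\ \alpha. \tag{2}$$

Root a clique tree at $K$, list its nodes with parents before children, and order the vertices by first appearance. For a vertex $v\notin K$ that is new at $t$, let $Y_v$ be the set of vertices of $L_t$ that precede $v$. Then $|Y_v|\le k$. Since $Y_v\supseteq S_t$, the set $Y_v$ separates $v$ from all other earlier vertices. The chain rule and (1) give
$$H(A\cup A'|K)=\sum_{v\notin K}H(v\,|\,K\cup Y_v).$$
Split $Y_v\setminus K$ into the part $U_v$ on the same side of the cut $(A,A')$ as $v$, and the part $W_v$ on the other side. Apply the chain rule to each side separately. Since dropping conditioning variables cannot decrease entropy,
$$H(A|K)+H(A'|K)\le\sum_{v\notin K}H(v\,|\,K\cup U_v).$$
Subtracting,
$$I(A;A'|K)\le\sum_{v\notin K}I(v;W_v\,|\,K\cup U_v). \tag{3}$$

Expand each $W_v$ one vertex at a time. The right side becomes a sum of at most $kn$ terms $I(v;u\,|\,K\cup Z)$, each with $u,v$ on opposite sides of the cut and $|Z|\le k-1$. By (2), some term exceeds $\alpha/(kn)\ge8\eta$. Its estimate exceeds $4\eta$, so $u$ and $v$ are linked. □

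When $K$ is not a maximal clique, all we use about $\pi_K$ is that it is a partition.

## 4 Partitions and Least-Cost Tree-Decompositions

A *state* is a pair $(K,B)$ with $B\in\pi_K$, or the initial pair $(\emptyset,V)$. It stands for the task of placing the vertices of $B$ below a bag $K$. A set $L$ of at most $k+1$ vertices is *admissible* for $(K,B)$ if

- $L\subseteq K\cup B$ and $L\cap B\neq\emptyset$, and
- $B\setminus L$ is a union, possibly empty, of blocks of $\pi_L$.

---

1. For each state $(K,B)$, in order of increasing $|B|$, compute
$$c(K,B)=\min_{L\text{ admissible}}\Big[\hat H(L\,|\,L\cap K)+\sum_{C\in\pi_L,\ C\subseteq B}c(L,C)\Big],$$
where the minimum of the empty set is $\infty$.
2. When $c(K,B)$ is finite, the *tree of $(K,B)$* has a minimizing $L$ at its root, with the trees of the states $(L,C)$ in the sum as its subtrees. Return the tree of $(\emptyset,V)$.

**Algorithm 2:** A tree-decomposition of least estimated cost.

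---

Every $C$ in the sum lies in $B\setminus L$ and so is smaller than $B$. Thus the recurrence is well defined. We first show that the cliques of $G$ supply a cheap solution.

**Lemma 5.** $c(\emptyset,V)\le H(V)+2n\eta$.

*Proof.* Call $(K,B)$ *true* if it is $(\emptyset,V)$, or if $K$ is a maximal clique and $B$ is a component of $G-K$. By Lemma 4, true pairs are states. We show by induction on $|B|$ that they satisfy
$$c(K,B)\le H(B|K)+2\eta|B|.$$

Take $L$ from Lemma 3, or any maximal clique if the state is $(\emptyset,V)$. In both cases $L$ meets $B$, $L\subseteq K\cup B$, and $N(B)\subseteq L\cap K$. Therefore $B\setminus L$ is a union of components $C_1,\dots,C_r$ of $G-L$, where $r\ge0$. These are blocks of $\pi_L$ by Lemma 4, so $L$ is admissible and each $(L,C_i)$ is true. Using (1), the chain rule, and (1) again,
$$\begin{aligned}
H(B|K)&=H(B\,|\,L\cap K)\\
&=H(L\,|\,L\cap K)+H(B\setminus L\,|\,L)\\
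&=H(L\,|\,L\cap K)+\sum_i H(C_i|L).
\end{aligned}$$
Choosing this $L$ in the recurrence and applying the induction hypothesis gives
$$c(K,B)\le H(B|K)+2\eta+2\eta\sum_i|C_i|.$$
The claim follows because $\sum_i|C_i|\le|B|-1$. □

Next, the returned tree has nearly its estimated cost, whichever partitions were used to build it.

**Lemma 6.** *Algorithm 2 returns a tree-decomposition $T$ of width at most $k$, with at most $n$ nodes, such that $w(T)\le c(\emptyset,V)+2n\eta$.*

*Proof.* A tree is returned, by Lemma 5. Hang the tree of any finite-cost state $(K,B)$ below a bag $K$. The vertices new at its root $L$ are those of $L\cap B$, and the sets $C$ passed to its subtrees partition $B\setminus L$. By induction, each vertex of $B$ is new exactly once in this tree, and no other vertex is new in it.

For the state $(\emptyset,V)$, this says that $T$ is a tree-decomposition. Its bags have size at most $k+1$. Every node has a new vertex, so there are at most $n$ nodes. Finally, $c(\emptyset,V)=\sum_t\hat H(L_t|S_t)$, and each term is within $2\eta$ of the corresponding term of $w(T)$. □

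**Theorem 7.** *Fix $k\ge1$. Let $(P,G)$ be $\alpha$-strongly connected, with $G$ chordal of tree-width at most $k$. Given $\epsilon,\delta>0$, run Algorithms 1 and 2 with*
$$\eta=\frac{\min(\epsilon,\alpha,1)}{8kn},$$
*using estimates that are $\eta$-accurate with probability at least $1-\delta$. This takes time and samples polynomial in $n,1/\epsilon,1/\alpha,1/\delta$. With probability at least $1-\delta$, the result is a tree-decomposition $T$ of width at most $k$, and the model $(P_T,G_T)$ satisfies $D(P\|P_T)<\epsilon$.*

*For alphabets of size at most $q$, the estimates can be taken from Lemma 2, at a cost also polynomial in $q$. Then, with probability at least $1-\delta$, the explicitly computed model $(\tilde P_T,G_T)$ satisfies $D(P\|\tilde P_T)<\epsilon$.*

*Proof.* When the estimates are $\eta$-accurate, Lemmas 1, 6 and 5 give
$$D(P\|P_T)=w(T)-H(V)\le c(\emptyset,V)+2n\eta-H(V)\le4n\eta<\epsilon.$$
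On the event of Lemma 2, comparing the products $P_T$ and $\tilde P_T$ factor by factor gives
$$D(P\|\tilde P_T)=D(P\|P_T)+\sum_t\Big[D(P_{L_t}\|\tilde P_{L_t})-D(P_{S_t}\|\tilde P_{S_t})\Big]\le5n\eta<\epsilon.$$

There are $O(n^{2k+2})$ entropy estimates, and Algorithm 1 makes $O(n^{2k+2})$ tests over all $K$. Algorithm 2 has $O(n^{k+2})$ states. For each it examines $O(n^{k+1})$ sets $L$, using $O(n)$ operations per set. □

The first assertion is the learning guarantee of [11, Theorem 12]. There too the output model is $P_T$, and the cost depends on $\alpha$, through a required precision below $\min(\epsilon,\alpha)/(4n^4)$. The second assertion adds the estimation of the parameters.

*Remark.* The algorithm of [11] makes $O(n^{k+5})$ entropy queries, on sets of unrestricted size. If such sets are allowed, $O(n^{k+3})$ queries suffice here. Replace Algorithm 1 by growing the blocks of $\pi_K$ one at a time, each from a single vertex. Let $A$ be the current block and let $v_1,\dots,v_r$ be the unplaced vertices outside $K$. Add to $A$ one $v_j$ with $\hat I(A;v_j\,|\,K\cup\{v_1,\dots,v_{j-1}\})>4\eta$ and repeat, closing the block when there is none. This takes $O(n^2)$ queries for each $K$.

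If $K$ is a maximal clique, (1) keeps $A$ inside one component $B$. While $A\ne B$, the true values of the $r$ terms sum to more than $\alpha$, by the chain rule and (2), so some vertex is added. Thus Lemma 4 still holds, and the rest of the argument is unchanged.

## 5 Conclusions

The theorem of Narasimhan and Bilmes follows from two observations. Strong connectivity lets pairwise tests find the components left by each true clique, so an exact decomposition is among those a polynomial-size dynamic program can reach. The divergence of any decomposition is a constant plus at most $n$ local conditional entropies, so the one of least estimated cost is nearly as good. Strong connectivity enters only in inequality (2).

## A Proof of Lemma 2

Let $M=q^{2k+2}$ and $\gamma=\eta^2/(4M^2)$. Draw
$$m=\left\lceil\frac1{2\gamma^2}\log\frac{2M(n+1)^{2k+2}}{\delta}\right\rceil$$
samples. Let $\tilde P$ be the mixture of the empirical distribution, with weight $1-\gamma$, and the uniform distribution, with weight $\gamma$. Its marginals can be computed by counting.

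By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every event $X_Y=y$ with $|Y|\le2k+2$ has empirical frequency within $\gamma$ of its probability. Assume this, fix $Y$, and write $p=P_Y$ and $\tilde p=\tilde P_Y$. There are at most $M$ values $y$, and each satisfies $|p_y-\tilde p_y|\le2\gamma$ and $\tilde p_y\ge\gamma/M$. Since $\log z\le z-1$,
$$D(p\|\tilde p)\le\sum_y\frac{(p_y-\tilde p_y)^2}{\tilde p_y}\le4M^2\gamma=\eta^2\le\eta.$$

The function $\phi(z)=-z\log z$ is concave on $[0,1]$ and vanishes at both ends. Over any subinterval of length $d$, it therefore changes by at most $\max(\phi(d),\phi(1-d))\le\sqrt d$. So the entropies of $p$ and $\tilde p$ differ by at most $M\sqrt{2\gamma}<\eta$. □
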